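\documentclass[onecolumn,aps,nofootinbib,tightenlines,notitlepage,11pt,pra]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{\Large The trade-off between communication and entanglement\\ in quantum state merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Partially smoothed information measures give the entanglement cost of one-shot quantum state merging when communication is free, and its communication cost when arbitrary entanglement is free. We characterize the joint trade-off between ebits, forward communication and backward communication, classical or quantum, for every finite-dimensional source and any number of rounds. The optimal fidelity is given by a semidefinite program, up to $\delta$ in the squared fidelity and additive terms in the resources. These terms are $O(\log\log|A|+\log\frac1\delta)$ for one-way protocols. For interactive protocols there is a further term of the order of the square root of the communication. For non-degenerate i.i.d.\ sources we determine the limiting fidelity at second-order rates as a variational problem for a bosonic Gaussian system. For sources with $\rho_{AB}$ of full rank, the two partially smoothed costs can be attained together to second order if and only if the information variances satisfy $\sqrt{V(A;R)}=\sqrt{V(A)}+\sqrt{V(A|B)}$. For $n$ copies of a generic classical source and free ebits, a bounded number of feedback bits saves order $\sqrt n$ bits of communication.
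\end{abstract}

\maketitle


\section{Introduction}

In quantum state merging, Alice hands her share $A$ of a pure state $\psi_{ABR}$ to Bob, who holds $B$, while the reference $R$ is left untouched. For many copies this costs $H(A|B)$ ebits and $I(A\!:\!R)$ classical bits per copy, and a single protocol attains both rates~\cite{how}. In the one-shot setting, Anshu, Berta, Jain and Tomamichel~\cite{abjt} showed that each cost on its own is governed by a partially smoothed information measure. The entanglement cost is essentially $-H_{\min}^{\eps,P}(A|\dot R)$ if classical communication is free, and the communication cost is essentially $I_{\max}^{\eps,P}(\dot R;A)$ if arbitrary entangled states are free. They left open whether the two can be minimised together. More generally, one would like to know which combinations of resources suffice for a given fidelity.

The obstacle is entanglement spread~\cite{hw,bdhsw,ch}. Different components of the source leave behind different amounts of entanglement. Removing this difference costs communication, while discarding the surplus reveals which component was present and lowers the fidelity. Embezzling states avoid both losses~\cite{bcr}, but ebits do not.

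We prove the following for finite-dimensional systems, messages of fixed length, and errors measured in purified distance.
\begin{itemize}
\item We extend partial smoothing to a semidefinite program that describes the joint region of ebits and of forward and backward bits and qubits (Thm.~\ref{thm:oneshot}). The converse holds for any number of rounds. Converse and achievability agree up to an arbitrarily small additive change in the fidelity and additive terms in the resources. These terms are logarithmic for one-way protocols, and include the square root of the communication for interactive ones.
\item For i.i.d.\ sources with $I(A\!:\!R)>0$ we bound the fidelity at second-order rates from both sides, with an arbitrarily small shift of the second-order rates (Thm.~\ref{thm:second}). Under a non-degeneracy condition this gives the exact limit. It is a variational formula that does not depend on the block length.
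\item For $\rho_{AB}$ of full rank we give a necessary and sufficient condition for the two costs of~\cite{abjt} to be simultaneously attainable to second order (Thm.~\ref{thm:simultaneous}). When it fails, no number of ebits or rounds attains the communication cost.
\item For classical sources that are correlated, have full support, and are not uniform on $A$, a bounded amount of feedback lowers the ebit-assisted communication cost by order $\sqrt n$ (Thm.~\ref{thm:feedback}).
\end{itemize}

Sec.~\ref{sec:def} defines the program and relates it to the partially smoothed measures. Sec.~\ref{sec:oneshot} treats the one-shot problem and Sec.~\ref{sec:second} the second-order asymptotics. The appendices prove the lemmas on decoding, routing and Gaussian limits.


\section{Definitions and basic properties}\label{sec:def}

\subsection{Basic notation}

We fix a unit vector $\psi\in ABR$ with marginals $\rho_S$ and write $\rho=\rho_{AB}$. For any other vector $\chi$, the marginals of $|\chi\rangle\langle\chi|$ are denoted $\chi_S$. Maximally entangled unit vectors are denoted $\Phi$, and $1\{Z\le t\}$ is a spectral projector of $Z$. Logarithms are to base two, and identity operators are often omitted. For $T\geq0$ on $AB$ and $Z\geq0$ on $A$, the operator $\tr_A[ZT]=\tr_A[Z^{1/2}TZ^{1/2}]$ is monotone in both arguments. We also use the standard bound
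\begin{align}\label{eq:dim}
\|T\|\leq|A|\cdot\|\tr_AT\|\,.
\end{align}

Let $\Gamma=\sum_i|i\rangle_{AB}|i\rangle_{R'}$. For an operator $K$ on $AB$ put $\chi^K=K^\dagger\Gamma$, so that $\chi^K_{AB}=K^\dagger K$. For $\sigma_A>0$ the marginals of $\sigma^{-1/2}\chi^K$ on $B$ and on $AR'$ have the same norm. Hence
\begin{align}\label{eq:flip}
\tr_A[\sigma^{-1}K^\dagger K]\leq\lambda\quad\iff\quad\chi^K_{AR'}\leq\lambda\,\sigma_A\otimes1_{R'}\,.
\end{align}
The right-hand side shows that this condition is convex in the pair $(K,\sigma)$.

\subsection{Resources for state merging}

A protocol starts from $\psi_{ABR}\otimes\Phi_{A_0B_0}$. It consists of finitely many local operations and messages, and the direction and size of each message are fixed in advance. At the end Alice holds $A_1$, Bob holds $B_1$ and a copy of $AB$, and all their other registers are discarded. The fidelity $F$ of the protocol is that of the final state with $\psi\otimes\Phi_{A_1B_1}$. The protocol has \emph{error $\eps$} if $F^2\geq1-\eps^2$.

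A \emph{budget} is a tuple of integers $\mathbf r=(C_\to,Q_\to,C_\leftarrow,Q_\leftarrow,E)$. The first four are non-negative and bound the numbers of bits and qubits sent by Alice and by Bob, and $E$ bounds the net cost $\log|A_0|-\log|A_1|$. We write $F(\mathbf r)$ for the supremum of the fidelity within this budget. The \emph{totals} of the budget are
\begin{align}
c=C_\to+2Q_\to\,,\qquad b=C_\leftarrow+2Q_\leftarrow\,,\qquad e=E+Q_\to+Q_\leftarrow\,.
\end{align}
Teleportation preserves the totals, so for the converse we may assume that all messages are classical. For achievability it suffices to give protocols that send only qubits. Such a protocol can be run within any budget whose totals are at least as large: missing qubits are teleported, and surplus qubits distribute ebits.

\subsection{Ladders}

For $T\geq0$ on $AB$ define
\begin{align}\label{eq:f}
f(T):=\max\big\{|\tr[K\rho]|^2:K^\dagger K\leq T\big\}=\big\|\sqrt T\rho\big\|_1^2\,.
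\end{align}
By Uhlmann's theorem this is the squared fidelity between $\rho_R$ and the unnormalized state of $R$ after the test $T$ has succeeded. The function $f$ is monotone. For a unit vector $(z_i)$, the operator $K=\sum_iz_iK_i$ satisfies $K^\dagger K\leq\sum_iK_i^\dagger K_i$. Optimizing over $(z_i)$ gives
\begin{align}\label{eq:super}
f\Big(\sum_iT_i\Big)\geq\sum_if(T_i)\,.
\end{align}

\begin{definition}\label{def:ladder}
Let $a:=\lceil\log|A|\rceil+1$, $c,b\geq0$ and $e\in(-\infty,\infty]$. A \emph{ladder} for $(c,b,e)$ is a family of operators $T_h\geq0$ on $AB$, indexed by the integers $h\leq e$ with $|h|\leq a$, such that $\sum_hT_h\leq1$ and
\begin{align}
&\tr_AT_h\leq2^h\,,\label{eq:La}\\
&T_h\leq\Lambda_h\otimes1_B\quad\text{for some $\Lambda_h\geq0$ on $A$ with $\tr\Lambda_h\leq2^{c+b-h}$}\,,\label{eq:Lb}\\
&\tr_A[\sigma_h^{-1}T_h]\leq2^c\quad\text{for some state $\sigma_h>0$ on $A$}\,.\label{eq:Lc}
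\end{align}
It is a \emph{one-way ladder} if $b=0$ and the $\Lambda_h$ can be chosen with $\sum_h\Lambda_h\leq1$. We denote by $G_\lra(c,b,e)$ and $G_\to(c,e)$ the suprema of $\sum_hf(T_h)$ over ladders and over one-way ladders, respectively.
\end{definition}

The operator $T_h$ describes the part of a protocol that consumes $h$ ebits, after which the surplus $e-h$ is discarded. Eq.~\eqref{eq:La} says that $h$ ebits allow Bob to decode. Eq.~\eqref{eq:Lb} says that the total communication suffices to clear Alice's registers, and Eq.~\eqref{eq:Lc} says that the forward communication suffices to carry her correlations with $R$. The gap in Eq.~\eqref{eq:super} is the price of revealing $h$.

The square roots of $G_\lra$ and $G_\to$ are values of semidefinite programs of size polynomial in $|AB|$. To see this, maximize $\sum_h\operatorname{Re}\tr[L_h\rho]$ over probability vectors $(p_h)$ and operators with $L_h^\dagger L_h\leq p_hT_h$, and replace Eq.~\eqref{eq:Lc} by $\chi^{L_h}_{AR'}\leq p_h2^c\sigma_h\otimes1$. Both conditions become linear matrix inequalities by Schur complements.

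\subsection{Relation to partially smoothed measures}

We recall two definitions from~\cite{abjt}, for $\eps\in(0,1)$. Both involve operators $\tilde\rho_{AR}\geq0$ whose squared fidelity with $\rho_{AR}$ is at least $1-\eps^2$. The quantity $-H_{\min}^{\eps,P}(A|\dot R)$ is the least $\log\lambda$ for which such an operator satisfies $\tilde\rho_R\leq\rho_R$ and $\tilde\rho_{AR}\leq\lambda\,1_A\otimes\rho_R$. The quantity $I_{\max}^{\eps,P}(\dot R;A)$ is the least $\log\lambda$ for which one satisfies $\tilde\rho_R=\rho_R$ and $\tilde\rho_{AR}\leq\lambda\,\sigma_A\otimes\rho_R$ for some state $\sigma_A$. They correspond to keeping only Eq.~\eqref{eq:La} or only Eq.~\eqref{eq:Lc}.

\begin{lemma}\label{lem:dual}
For $\sigma_A>0$ let $\lambda(\sigma)$ be the minimum of $\|\tr_A[\sigma^{-1}T]\|$ over $0\leq T\leq1$ with $f(T)\geq1-\eps^2$. Let $\lambda_*$ be the infimum of $\lambda(\sigma)$ over states. Then
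\begin{align}
-H_{\min}^{\eps,P}(A|\dot R)=\log\lambda(1_A)\qquad\text{and}\qquad\log\lambda_*\leq I_{\max}^{\eps,P}(\dot R;A)\leq\log(\lambda_*+1)\,.
\end{align}
\end{lemma}

\begin{proof}
Write $\psi=Z\Gamma$ with $Z:R'\to R$ and $ZZ^\dagger=\rho_R$. Given $T$ with $\tr_A[\sigma^{-1}T]\leq\lambda$, let $K$ be optimal in Eq.~\eqref{eq:f} and put $\tilde\psi=K^\dagger\psi=Z\chi^K$. Then $|\langle\psi|\tilde\psi\rangle|^2=f(T)$ and $\tilde\psi_R\leq\rho_R$, and Eq.~\eqref{eq:flip} gives $\tilde\psi_{AR}\leq\lambda\sigma\otimes\rho_R$. If $\sigma$ is a state, adding $\sigma\otimes(\rho_R-\tilde\psi_R)$ restores the marginal and increases $\lambda$ by at most one.

Conversely, let $\tilde\rho_R\leq\rho_R$ and $\tilde\rho_{AR}\leq\lambda\sigma\otimes\rho_R$. Take an optimal purification of $\tilde\rho_{AR}$ on an enlargement of $B$ and project it back onto $B$. This gives $\tilde\psi\in ABR$ with $\tilde\psi_{AR}\leq\tilde\rho_{AR}$ and $|\langle\psi|\tilde\psi\rangle|^2\geq1-\eps^2$. Define $K$ by $\chi^K=Z^{+}\tilde\psi$, where $Z^+$ is the pseudo-inverse. Then $K^\dagger\psi=\tilde\psi$, $\chi^K_{R'}\leq1$ and $\chi^K_{AR'}\leq\lambda\sigma\otimes1$. Thus $T=K^\dagger K$ shows that $\lambda(\sigma)\leq\lambda$. Singular states $\sigma$ are handled by approximation.
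\end{proof}


\section{One-shot trade-off}\label{sec:oneshot}

\subsection{Main result}

\begin{theorem}\label{thm:oneshot}
Let $\psi_{ABR}$ be a finite-dimensional pure state and $\delta\in(0,1)$. With $\Delta_0=\log\frac{16}\delta$, every budget $\mathbf r$ with totals $(c,b,e)$ satisfies
\begin{align}
F^2(\mathbf r)&\leq G_\lra(c+\Delta_0,b,e+\Delta_0)+\delta\,,\label{eq:conv2}\\
F^2(\mathbf r)&\leq G_\to(c+\Delta_0,e+\Delta_0)+\delta\qquad\text{if $b=0$}\,.\label{eq:conv1}
\end{align}
Conversely, for all $c,b\geq0$ and $e\in\mathbb R$,
\begin{align}
F^2(\mathbf r)&\geq G_\to(c,e)-\delta&&\text{if the totals of $\mathbf r$ are at least $(c+\Delta_1,0,e+\Delta_1)$}\,,\label{eq:ach1}\\
F^2(\mathbf r)&\geq G_\lra(c,b,e)-\delta&&\text{if they are at least $(c+\Delta_2,b+\Delta_2,e+\Delta_2)$}\,.\label{eq:ach2}
\end{align}
Here $\Delta_1=O\big(\log\frac{2a}\delta\big)$ and $\Delta_2=O\big(\sqrt{c+b}+\log\frac{2a}\delta\big)$, with universal constants.
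\end{theorem}

The one-shot characterizations in~\cite{berta,dbwr,bcr,adj,abjt} treat one cost at a time. The protocols in~\cite{adhw,dh} control both costs, but the communication of such random-unitary protocols can be far from optimal~\cite{mbdrc}. Finite-resource characterizations in which bits, qubits and ebits vary separately were recently proposed as a goal in~\cite{fg}. Concerning interaction, Yamasaki and Murao~\cite{ym} found a source for which it saves one ebit. George, Berta and Tomamichel~\cite{gbt} showed that with arbitrary entanglement, free backward classical communication improves the squared fidelity by at most a factor of $27$. For converting bipartite pure states, Coudron and Harrow~\cite{ch} determined the communication cost up to a constant factor, and their idea of transporting amplitude between entanglement levels is a precursor of Sec.~\ref{sec:interactive}.

Thm.~\ref{thm:oneshot} also covers assistance by any fixed pure state, since that state can be made part of the source. Moreover, the qubit protocol behind Eq.~\eqref{eq:ach1} needs no initial entanglement if $e\leq c/2$. Hence $G_\to(2Q,Q)$ describes, with the same accuracy, merging by a single message of $Q$ qubits without any assistance.

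\subsection{Converse}

\begin{proof}[Proof of Eqs.~\eqref{eq:conv2} and~\eqref{eq:conv1}]
Consider a protocol with classical messages and net cost $e_0\leq e$. Write $\Phi_0,\Phi_1$ for its initial and final entangled states. We purify the local operations, so that Alice and Bob keep the registers $A'$ and $B'$ that they would discard. Let $x=(u,v)$ be a transcript, where $u$ lists Alice's messages and $v$ lists Bob's. On this transcript the protocol acts as a product $M_x\otimes N_x$, and
\begin{align}\label{eq:kraus}
\sum_xM_x^\dagger M_x\otimes N_x^\dagger N_x=1\,,\qquad\sum_uM_{uv}^\dagger M_{uv}=1\,,\qquad\sum_vN_{uv}^\dagger N_{uv}=1\,.
\end{align}

{\it Three bounds.} Let $\xi_x\in A'B'$ be vectors with $\sum_x\|\xi_x\|^2=1$. Suppose that $\xi_x$ has Schmidt rank at most $r$ and largest squared Schmidt coefficient $\lambda_x$. Identifying Bob's output with $AB$, define
\begin{align}\label{eq:K}
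K=\sum_x\langle\Phi_1\otimes\xi_x|M_x\otimes N_x|\Phi_0\rangle\,.
\end{align}

First, for unit vectors $\alpha\in AR'$ and $\alpha'\in B$ we have $\langle\chi^K|\alpha\otimes\alpha'\rangle=\sum_x\langle\Gamma\otimes\Phi_1\otimes\xi_x|\theta_x\rangle$, where $\theta_x=(M_x\otimes N_x)(\alpha\otimes\alpha'\otimes\Phi_0)$. Across the cut between Bob and everything else, $\theta_x$ has Schmidt rank at most $|A_0|$, and $\Gamma\otimes\Phi_1\otimes\xi_x$ has largest squared Schmidt coefficient $\lambda_x/|A_1|$. So the term $x$ has modulus at most $\sqrt{2^{e_0}\lambda_x}\,\|\theta_x\|$. Since $\sum_x\|\theta_x\|^2=1$, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:Ka}
\tr_A[K^\dagger K]\leq2^{e_0}\sum_x\lambda_x\,.
\end{align}

Second, let $S_x$ project onto the support of $(\xi_x)_{A'}$. For $\phi\in AB$, Cauchy--Schwarz and $\|N_x\|\leq1$ give $\|K\phi\|^2\leq\sum_x\|S_xM_x(\phi\otimes\Phi_0)\|^2$. There are at most $2^{c+b}$ transcripts, so
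\begin{align}\label{eq:Kb}
K^\dagger K\leq\Lambda:=\frac1{|A_0|}\sum_x\tr_{A_0}[M_x^\dagger S_xM_x]\qquad\text{and}\qquad\tr\Lambda\leq2^{c+b-e_0}r\,.
\end{align}

Third, $\chi^K=\langle\Phi_0|\sum_u\chi^u$ with $\chi^u=\sum_v(M_{uv}^\dagger\otimes N_{uv}^\dagger)(\Gamma\otimes\Phi_1\otimes\xi_{uv})$. By Eq.~\eqref{eq:kraus}, $\chi^u$ arises from $\sum_v|v\rangle\otimes M_{uv}^\dagger(\Gamma\otimes\Phi_1\otimes\xi_{uv})$ through the contraction $\sum_vN_{uv}^\dagger\langle v|$ on Bob's side. Therefore $\chi^u_{AR'}\leq\tau^u_A\otimes1$ for some $\tau^u\geq0$ with $\tr\tau^u\leq\sum_v\|\xi_{uv}\|^2$. There are at most $2^c$ values of $u$, so $\chi^K_{AR'}\leq2^c\sum_u\tau^u_A\otimes1$. Choose a state $\sigma>0$ with $2\sigma\geq\sum_u\tau^u$. Then Eq.~\eqref{eq:flip} gives
\begin{align}\label{eq:Kc}
\tr_A[\sigma^{-1}K^\dagger K]\leq2^{c+1}\,.
\end{align}

{\it Splitting the discarded state.} The squared fidelity is $F^2=\sum_x\|\zeta_x\|^2$, where
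\begin{align}
\zeta_x=\langle\psi\otimes\Phi_1|M_x\otimes N_x|\psi\otimes\Phi_0\rangle\in A'B'\,.
\end{align}
We may assume $F>0$. The choice $\xi_x=\zeta_x/F$ has $\tr[K\rho]=F$, so Eqs.~\eqref{eq:dim} and~\eqref{eq:Ka} give $F^2\leq|A|2^e$. This proves the claim if $e+\Delta_0<-a$, and we assume the opposite from now on.

Let $\lambda_{x,1}\geq\lambda_{x,2}\geq\dots$ be the squared Schmidt coefficients of $\zeta_x$. For $j\geq0$ let $\zeta_{x,j}$ be the sum of the Schmidt terms with index in $[2^j,2^{j+1})$. Put $z_j=\sum_x\|\zeta_{x,j}\|^2$ and $\mu_j=\sum_x\lambda_{x,2^j}$. The ordering implies $\sum_j2^j\mu_j\leq2$. Call $j$ \emph{good} if $z_j>\delta2^{j-1}\mu_j$. The $z_j$ with $j$ good then sum to at least $F^2-\delta$.

For good $j$ define $K_j$ and $\Lambda_j$ from $\xi_x=\zeta_{x,j}/\sqrt{z_j}$. Then $\tr[K_j\rho]=\sqrt{z_j}$. The vectors $\sum_x|x\rangle\otimes\zeta_{x,j}/\sqrt{z_j}$ are orthonormal, so $\sum_jK_j^\dagger K_j\leq1$. The projectors $S_x$ for different $j$ are orthogonal, so for $b=0$ we also have $\sum_j\Lambda_j\leq1$. Set $h(j)=\lceil e_0+\log\frac2\delta\rceil+1-j\leq e+\Delta_0$. Eqs.~\eqref{eq:Ka} and~\eqref{eq:Kb} become
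\begin{align}
\tr_A[K_j^\dagger K_j]\leq2^{h(j)-1}\qquad\text{and}\qquad\tr\Lambda_j\leq2^{c+\Delta_0+b-h(j)-1}\,.
\end{align}

We place $K_j^\dagger K_j$ at level $h(j)$ if $|h(j)|<a$. The good $j$ with $h(j)\geq a$ are combined into one operator $K\propto\sum_j\sqrt{z_j}K_j$ of the form~\eqref{eq:K}, and $K^\dagger K$ is placed at level $a$. Those with $h(j)\leq-a$ are combined in the same way at level $-a$. A combined operator has $K^\dagger K\leq\sum_jK_j^\dagger K_j$ and $|\tr[K\rho]|^2=\sum_jz_j$, and it satisfies Eq.~\eqref{eq:Kc}. At level $a$, Eq.~\eqref{eq:La} is automatic and Eq.~\eqref{eq:Lb} follows by summing a geometric series. At level $-a$, Eq.~\eqref{eq:La} follows from a geometric series, and Eq.~\eqref{eq:Lb} holds with $\Lambda=1$, or with $\Lambda=\sum_j\Lambda_j\leq1$ if $b=0$. This is the required ladder.
\end{proof}

\subsection{One-way protocols}

We use two conventions in the achievability proofs. First, the parties may apply local contractions. Each can be completed to an isometry with a failure flag, and failed runs only add a positive term to the output. Second, we may lower $e$ and all levels by the same integer $N$. For this, add $N$ ebits to the source and charge them to $E$. Operators on $AB$ are tensored with the projector onto these ebits, and operators on $A$ with the identity.

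\begin{proposition}\label{prop:oneway}
Let $c\geq0$. For $m$ integers $h\leq e$, suppose that
\begin{align}
K_h^\dagger K_h\leq\Lambda_h\otimes1_B\,,\qquad\sum_h\Lambda_h\leq1\,,\qquad\tr\Lambda_h\leq2^{c-h}\,,\qquad\tr_A[K_h^\dagger K_h]\leq2^h\,.
\end{align}
Then there is a qubit protocol with $F^2\geq\sum_h|\tr[K_h\rho]|^2-\delta$ and totals at most $(c+\Delta,0,e+\Delta)$, where $\Delta=O(\log\frac{2m}\delta)$.
\end{proposition}

\begin{proof}
Let $k=\lceil c/2\rceil$ and $s=\lceil\log(36m/\delta^2)\rceil$. By the second convention we may assume $e\leq k$. The projector $P_h=1\{\Lambda_h\geq2^{-s}\}$ has rank at most $2^{c-h+s}$, and $\|K_h(1-P_h)\|^2\leq2^{-s}$. The operator $L_h=K_h\Lambda_h^{-1/2}P_h$ is a contraction with $\tr_A[L_h^\dagger L_h]\leq2^{h+s}$.

Alice applies $\sum_h|h\rangle|h\rangle\otimes\Lambda_h^{1/2}P_h$. She embeds $\ran P_h$ into $2k+2s-h$ qubits and applies a Haar random unitary to them. She keeps $k-h$ qubits, and sends the other $k+2s$ together with one copy of $h$. Bob applies the decoder of Lem.~\ref{lem:decoder} for $T=L_h^\dagger L_h$, keeps the second summand, and applies the partial isometry in the polar decomposition of $L_h$. For some choice of the unitaries, the result is within distance $\sqrt{3\cdot2^{-s}}$ of
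\begin{align}
\sum_h|h\rangle|h\rangle\otimes\Phi^{k-h}\otimes K_hP_h\psi\,,
\end{align}
where $\Phi^\ell$ denotes $\ell$ ebits. The parties keep $k-\lfloor e\rfloor$ ebits and discard the others and $h$. The fidelity is the norm of a projection of the final vector, so
\begin{align}
F\geq\Big(\sum_h|\tr[K_h\rho]|^2\Big)^{1/2}-\sqrt{m2^{-s}}-\sqrt{3\cdot2^{-s}}\,.
\end{align}
The two corrections sum to at most $\delta/2$, which proves the claim.
\end{proof}

Applying Prop.~\ref{prop:oneway} to an almost optimal one-way ladder, which has at most $2a+1$ levels, proves Eq.~\eqref{eq:ach1}.

\subsection{Interactive protocols}\label{sec:interactive}

A general ladder is a joint measurement on $AB$, so Alice cannot choose the level herself. We first treat the case where $AB$ splits into orthogonal blocks, each compatible with an interval of levels. Alice sends her scrambled system in instalments, and Bob extracts each block as soon as it becomes decodable. This is a coherent version of the classical schemes in~\cite{br,tvw}. The extracted amplitudes must then reach their final levels and interfere there, using no more communication than is left. Lem.~\ref{lem:routing} shows that this is always possible.

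\begin{proposition}\label{prop:interactive}
Let $w,m\geq1$, $\beta\geq0$ and $h_i=h_0+2wi$ be integers, and let $c\geq0$ and $e\in\mathbb R$. Let $P_1,\dots,P_m$ be mutually orthogonal projectors on $A$. For $1\leq p\leq q-\beta$ and $q\leq m$, let $\Pi_{[p,q]}\leq P_q\otimes1_B$ be mutually orthogonal projectors. Suppose that
\begin{align}\label{eq:blocks}
\tr P_q\leq2^{c+2w\beta-h_q}\qquad\text{and}\qquad\tr_A\Pi_{[p,q]}\leq2^{h_p}\,.
\end{align}
Let $K_1,\dots,K_m$ satisfy
\begin{align}\label{eq:pattern}
\sum_iK_i^\dagger K_i\leq1\qquad\text{and}\qquad K_i=K_i\sum_{I\ni i}\Pi_I\,,
\end{align}
with $K_i=0$ whenever $h_i>e$. Put $d_*=\min\{m,\beta+\frac c{2w}\}$. Then there is a qubit protocol with $F^2\geq\sum_i|\tr[K_i\rho]|^2-\delta$ and totals at most $(c+\Delta,\,2w\beta+2d_*,\,e+\Delta)$, where $\Delta=O(d_*+\log\frac{2m}\delta)$.
\end{proposition}

\begin{proof}
Projectors with indices outside the stated ranges are zero. Call $q-p$ the \emph{width} of $[p,q]$. We may assume that some $\Pi_I$ is non-zero, and we let $d_0\geq\beta$ be the largest width for which this happens. By Eq.~\eqref{eq:dim}, a non-zero block has $1\leq\tr P_q\cdot\|\tr_A\Pi_{[p,q]}\|$. Hence $d_0\leq d_*$.

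Let $k=\lceil c/2\rceil+w\beta$ and $s=\lceil2\log(4m/\delta)\rceil$. We may assume $e\leq k$ and $h_m\leq k$. For an integer interval $J=[p,q]$ of width $d\leq d_0$ with $q\leq m$, define the non-negative integers
\begin{align}
\ell_J=k-\tfrac12(h_p+h_q)\qquad\text{and}\qquad t_d=k+s-wd\,.
\end{align}
They satisfy
\begin{align}\label{eq:counts}
\ell_J+t_d=2k+s-h_q\geq\log\tr P_q\qquad\text{and}\qquad2^{\ell_J-t_d}\|\tr_A\Pi_J\|\leq2^{-s}\,.
\end{align}
Let $U_q$ embed $\ran P_q$ into $2k+s-h_q$ qubits and then apply a Haar random unitary. Take $\cV$ and the spaces $\cH_J=\cH_J^0\oplus\cH_J^+\oplus\cH_J^-$ from Lem.~\ref{lem:routing}, and let $\theta_J$ be the component of $\cV\psi$ in $\cH_J\otimes R$.

The protocol runs through stages $d=d_0,\dots,0$. At stage $d$ each party holds a coherent label $J$ of width $d$, and Alice holds $\ell_J$ further qubits. Given $J$, Bob's space is a direct sum. The first summand consists of $t_d$ received qubits and $B$. The second consists of $\ell_J$ qubits and $\cH_J$. The ideal state after decoding at stage $d$ is
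\begin{align}\label{eq:ideal}
\Psi_d=\sum_{J=[q-d,q]}|J\rangle|J\rangle\otimes\bigg(U_q\Big(P_q-\sum_{p\leq q-d}\Pi_{[p,q]}\Big)\psi\ \oplus\ \Phi^{\ell_J}\otimes\theta_J\bigg)\,.
\end{align}
The ideal state $\Psi_d'$ before decoding is the same, except that the inner sum runs over $p<q-d$ and $\theta_J$ is replaced by $\theta_J-\cV\Pi_J\psi$. This last vector is the component of $\cV\psi$ in $\cH_J^+\oplus\cH_J^-$. For $d<\beta$ the first summand is omitted, and $\Psi'_d=\Psi_d$.

{\it Start.} Alice applies $\sum_q|q\rangle|q\rangle\otimes U_qP_q$. She sends one copy of $q$ and the last $t_{d_0}$ qubits. There are no blocks of width above $d_0$, so Lem.~\ref{lem:routing} gives $\theta_J=\cV\Pi_J\psi$ at this width. The state is therefore $\Psi'_{d_0}$.

{\it Decoding, for $d\geq\beta$.} Controlled on $J$, Bob applies the decoder of Lem.~\ref{lem:decoder} for $T=\Pi_J$ to the first summand. He maps the decoded part into $\cH_J^0$ by $\cV\Pi_J$, and leaves $\cH_J^\pm$ unchanged. The three spaces are orthogonal, so this is a contraction. The vector to which $U_q$ is applied in $\Psi_d'$ does not depend on the unitaries. By Lem.~\ref{lem:decoder} and Eq.~\eqref{eq:counts}, the image of $\Psi_d'$ thus has expected distance at most $\sqrt{3\cdot2^{-s}}$ from $\Psi_d$.

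{\it Moving, for $d>\beta$.} At label $[p,q]$ we have $\cH_{[p,q]}=\cH^+_{[p,q-1]}\oplus\cH^-_{[p+1,q]}$. Bob coherently computes a direction bit. It reads `up' on $\cH^+_{[p,q-1]}$, and `down' on $\cH^-_{[p+1,q]}$ and on the first summand. He sends a copy of it to Alice.
\begin{itemize}
\item On `down', Alice sends her last $w$ qubits, and both labels become $[p+1,q]$. In the first summand these qubits join the ones Bob has received. In the second, Bob now holds both halves of $w$ ebits and uncomputes them.
\item On `up', Alice prepares $w$ ebits and sends one half of each, and both labels become $[p,q-1]$.
\end{itemize}
Alice also returns her copy of the direction bit. At the new label $J$, the bit reads `up' exactly when Bob's system is in $\cH_J^+$. So Bob can erase both copies. This step maps $\Psi_d$ exactly to $\Psi'_{d-1}$.

{\it Moving, for $1\leq d\leq\beta$.} All blocks have been decoded, and Bob projects away the first summand. The step is then as before, except that Bob sends the $w$ qubits. On `down' he sends his halves of the last $w$ ebits, which Alice uncomputes. On `up' he sends halves of $w$ new ebits. Alice returns only the direction bit.

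{\it End.} In $\Psi_0$, the second summand at label $[i,i]$ is $\Phi^{k-h_i}\otimes(K_i\psi\oplus\sqrt{N_i}\psi)$. Bob outputs the first component of this sum, and the parties keep $k-\lfloor e\rfloor$ ebits. On $\Psi_0$ this gives squared fidelity at least $\sum_i|\tr[K_i\rho]|^2$. Every step is a contraction and there are at most $m$ decoding steps. So for some choice of the unitaries the actual final vector is within $m\sqrt{3\cdot2^{-s}}\leq\delta/2$ of $\Psi_0$.

Alice has sent $t_\beta+\lceil\log m\rceil+d_0$ qubits, where $t_\beta=\lceil c/2\rceil+s$. Bob has sent $w\beta+d_0$ qubits, and $E=\lfloor e\rfloor-k$. These give the stated totals.
\end{proof}

It remains to bring an arbitrary ladder into this form.

\begin{proof}[Proof of Eq.~\eqref{eq:ach2}]
Take an almost optimal ladder and let $\sigma$ be the average of its $\sigma_h$. Then $\tr_A[\sigma^{-1}\sum_hT_h]\leq(2a+1)^22^c$. Put $w=\lceil\sqrt{c+b+1}\,\rceil$ and $\beta=\lfloor b/(2w)\rfloor$. Choose integers $g_i=g_0+2wi$ and $m=O(a+c+b)$ with $g_\beta<-a$ and $g_m\geq\max\{a,c+b\}$. Let $\bar T_i$ and $\bar\Lambda_i$ be the sums of $T_h$ and $\Lambda_h$ over $g_{i-1}<h\leq g_i$. Then
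\begin{align}
\tr_A\bar T_i\leq2^{g_i+1}\qquad\text{and}\qquad\tr\bar\Lambda_i\leq2^{c+b+2w-g_i}\,,
\end{align}
and $\bar T_i=0$ unless $i>\beta$ and $g_i<e+2w$. Let $L_i$ be optimal for $f(\bar T_i)$. By Eq.~\eqref{eq:super}, $\sum_i|\tr[L_i\rho]|^2\geq\sum_hf(T_h)$. Define $\eta$ by $\sqrt m\,(m+1)\sqrt\eta=\delta/16$.

{\it Alice's projectors.} For $\beta<q\leq m$, consider the eigenvectors of $\bar\Lambda_q,\dots,\bar\Lambda_m$ with eigenvalue at least $\eta$, and the eigenvectors of $\sigma$ with eigenvalue at least $2^{g_q-c-b}$. Let $P_{\geq q}$ project onto their span. Put $P_{\geq m+1}=0$ and $P_q=P_{\geq q}-P_{\geq q+1}$. Then
\begin{align}
\tr P_q\leq\frac3\eta\,2^{c+b+2w-g_q}\,,\qquad\|L_i(1-P_{\geq i})\|^2\leq\eta\,,\qquad P_q\leq2^{g_q+2w-c-b}\sigma^{-1}\,.
\end{align}
The last bound holds because $P_q$ is orthogonal to all eigenvectors of $\sigma$ with eigenvalue at least $2^{g_q+2w-c-b}$.

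{\it Joint projectors.} Write $i_q=\min\{i,q-\beta\}$ and $\nu=(2a+1)^24^w$. The last bound, together with the bound on $\tr_A\bar T_i$, gives $\tr_A[P_q\bar T_iP_q]\leq\nu2^{g_{i_q}}$. So
\begin{align}
S_q:=\sum_i2^{-g_{i_q}}P_q\bar T_iP_q\qquad\text{satisfies}\qquad\tr_AS_q\leq m\nu\,.
\end{align}
For $1\leq p\leq q-\beta$ let $\Pi_{\leq p,q}=1\{S_q\geq\eta2^{-g_p}\}$. These projectors increase with $p$, and we let $\Pi_{[p,q]}$ be their successive differences, starting from $\Pi_{\leq0,q}=0$. Then
\begin{align}
\tr_A\Pi_{[p,q]}\leq\frac{m\nu}\eta\,2^{g_p}\qquad\text{and}\qquad\|L_i(P_q-\Pi_{\leq i_q,q})\|^2\leq\eta\,.
\end{align}

Since $\sum_{I\ni i}\Pi_I=\sum_{q\geq i}\Pi_{\leq i_q,q}$ for $i>\beta$, the operator $L_i\sum_{I\ni i}\Pi_I$ is within $(m+1)\sqrt\eta$ of $L_i$. The column formed by these operators is thus within $\delta/16$ of the column $(L_i)$. Dividing it by $1+\delta/16$ gives operators $K_i$ that satisfy Eq.~\eqref{eq:pattern} and
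\begin{align}
\sum_i|\tr[K_i\rho]|^2\geq\sum_hf(T_h)-\delta/4\,.
\end{align}
With $h_i=g_i+\lceil\log(m\nu/\eta)\rceil$, the hypotheses of Prop.~\ref{prop:interactive} hold after increasing $c$ and $e$ by $O(w+\log\frac{2a}\delta)$. The number $d_*$ is of the same order, and $2w\beta\leq b$. Applying the proposition with $\delta/2$ completes the proof.
\end{proof}


\section{Second-order trade-off}\label{sec:second}

\subsection{Limiting fidelity}

Restricting to supports, we assume $\rho_A,\rho_B,\rho_R>0$. As in quantum central limit theorems~\cite{gvv,kg}, the fluctuations of $\psi^{\otimes n}$ are described by finitely many bosonic modes. Let $\fh$ be the orthogonal complement of $\psi$ in $ABR$. On the symmetric Fock space over $\fh$ we have the vacuum $\Omega$, the fields $\varphi(u)=\hat a(u)+\hat a^\dagger(u)$, and the Weyl operators $W(u)=\exp(\mathrm i\varphi(u))$. For a subsystem $S$ put
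\begin{align}
\fh_S=\{O\psi:\ O=O^\dagger\text{ acts on $S$},\ \langle\psi|O|\psi\rangle=0\}\,,
\end{align}
and let $\cM_S$ be the von Neumann algebra generated by $W(\fh_S)$. Taking logarithms on supports, define $X=\varphi(u_X)$ and $Y=\varphi(u_Y)$ by
\begin{align}
u_X=\big(-\log\rho_A-H(A)\big)\psi\,,\qquad u_Y=\big(\log\rho_B-\log\rho_{AB}-H(A|B)\big)\psi\,.
\end{align}
Since $(\log\rho_S)\psi=(\log\rho_{S^c})\psi$, both vectors lie in $\fh_{AB}\cap\fh_{BR}$, and $u_X\in\fh_A$. Hence $X$ and $Y$ commute with each other and with $\cM_A$, and their spectral projectors lie in $\cM_{AB}$. In the vacuum they are centred and jointly Gaussian. The variances of $X$, $Y$ and $X+Y$ are the usual information variances $V(A)$, $V(A|B)$ and $V(A;R)$. We call $\psi$ \emph{non-degenerate} if the covariance matrix of $(X,Y)$ is invertible.

For $T\geq0$ in $\cM_{AB}$ let
\begin{align}
f_\infty(T)=\max\big\{|\langle\Omega|K|\Omega\rangle|^2:\ K\in\cM_{AB},\ K^\dagger K\leq T\big\}\,.
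\end{align}
This function is again monotone and satisfies Eq.~\eqref{eq:super}. For $c\in\mathbb R$, $b\geq0$ and $e\in(-\infty,\infty]$ put $\Pi_h=1\{Y\leq h\leq c+b-X,\ X+Y\leq c\}$, and define
\begin{align}
G^\infty_\lra(c,b,e)&=\sup\Big\{\sum_hf_\infty(T_h):\ T_h\in\cM_{AB},\ 0\leq T_h\leq\Pi_h,\ \sum_hT_h\leq1\Big\}\,,\\
G^\infty_\to(c,0,e)&=\sup\Big\{\sum_hf_\infty(\Lambda_h\Pi_h):\ \Lambda_h\in\cM_A,\ \Lambda_h\geq0,\ \sum_h\Lambda_h\leq1\Big\}\,.
\end{align}
In both suprema $h$ runs over an arbitrary finite set of real numbers $h\leq e$.

\begin{theorem}\label{thm:second}
Assume $I(A\!:\!R)>0$. Let $\mathbf r_n$ be budgets for $\psi^{\otimes n}$ whose totals satisfy
\begin{align}
\frac{c_n-nI(A\!:\!R)}{\sqrt n}\to c\in\mathbb R\,,\qquad\frac{b_n}{\sqrt n}\to b\in[0,\infty)\,,\qquad\frac{e_n-nH(A|B)}{\sqrt n}\to e\in(-\infty,\infty]\,.
\end{align}
Suppose that either $b_n=0$ for all $n$ or $b_n\to\infty$. Let $G^\infty=G^\infty_\to$ in the first case and $G^\infty=G^\infty_\lra$ in the second. Then for every $\eta>0$,
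\begin{align}\label{eq:second}
G^\infty(c-\eta,b,e-\eta)\leq\liminf_{n\to\infty}F^2(\mathbf r_n)\leq\limsup_{n\to\infty}F^2(\mathbf r_n)\leq G^\infty(c+\eta,b,e+\eta)\,.
\end{align}
If $\psi$ is non-degenerate, then $G^\infty$ is continuous under shifts of $c$ and $e$, and $F^2(\mathbf r_n)\to G^\infty(c,b,e)$.
\end{theorem}

Abdelhadi and Renes~\cite{ar} found the second-order entanglement cost for pure $\rho_{AR}$, and second-order profiles for the related task of privacy amplification appear in~\cite{bct}. Exponents for the entanglement cost alone were obtained in~\cite{bcy,bcrt}. The term $\Delta_2$ in Thm.~\ref{thm:oneshot} is too large for our purpose. We therefore use Prop.~\ref{prop:interactive} directly, with a number of levels that does not depend on $n$.

\begin{proof}
App.~\ref{app:limit} lets permutation-invariant operators on $n$ copies act on the Fock space, with $\psi^{\otimes n}=\Omega$. It also provides commuting observables $X_n,Y_n$ that converge to $X,Y$.

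{\it Upper bound.} Fix $\delta>0$, $\tau\in(0,\eta]$ and a large multiple $N$ of $\tau$. Take the ladders given by the converse in Thm.~\ref{thm:oneshot}. Rescale their levels by subtracting $nH(A|B)$ and dividing by $\sqrt n$. Sum the operators within each bin $(h-\tau,h]$ of $(-N,N]$, and within the two tails. For each sum choose an optimal operator in Eq.~\eqref{eq:f}. By Eq.~\eqref{eq:super} this does not decrease the value. A ladder has $O(n)$ levels. So if we sum the $\Lambda_h$ and average the $\sigma_h$, the weakest bounds~\eqref{eq:La}--\eqref{eq:Lc} within a bin hold for the whole bin up to polynomial factors.

Average these operators over permutations. Along a subsequence that attains the limit superior, pass to weak limits $K_h,K_-,K_+\in\cM_{AB}$, using Lem.~\ref{lem:limit}. They satisfy $\sum_hK_h^\dagger K_h\leq1$, and $K_h=0$ for $h>e+\tau$. Lem.~\ref{lem:support} gives $K_h=K_h\Pi_h$, where $\Pi_h$ is defined with $c+\tau$ in place of $c$. For the tails it gives $K_-=K_-1\{Y\leq-N\}$ and $K_+=K_+1\{X\leq c+b-N\}$. In the one-way case we also take weak limits $\Lambda_h\in\cM_A$. These have $\sum_h\Lambda_h\leq1$ and $K_h^\dagger K_h\leq\Lambda_h\Pi_h$. Therefore
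\begin{align}
\limsup_{n\to\infty}F^2(\mathbf r_n)\leq G^\infty(c+\tau,b,e+\tau)+\Pr[Y\leq-N]+\Pr[X\leq c+b-N]+\delta\,.
\end{align}
Now let $N\to\infty$ and $\delta\to0$.

{\it Lower bound, interactive case.} Write $c'=c-\eta$ and $e'=e-\eta$. Take a feasible family for $G^\infty_\lra(c',b,e')$ and optimal operators $K_h$ for it. Multiplying them on the right by $1\{|X|\leq N\}$ changes the value arbitrarily little if $N$ is large. Choose $\tau<\eta/2$ smaller than all gaps between the levels, and put $\beta=\max\{0,\lceil b/\tau\rceil-1\}$. Round the levels up to a grid $g_i=g_0+\tau i$ with $1\leq i\leq m$, and relabel the operators as $K_i$. With $x_q=c'+b+\tau-g_q$, define
\begin{align}\label{eq:limitblocks}
P_q=1\{x_{q+1}<X\leq x_q\}\,,\qquad\sum_{p'\leq p}\Pi_{[p',q]}=P_q\,1\{Y\leq g_p\}\qquad(1\leq p\leq q-\beta)\,.
\end{align}
We choose the grid so that the bins with $\beta<q\leq m$ cover $[-N,N]$, and so that no $x_q$ or $g_p$ is zero. Suppose that $(X,Y)$ lies in the region allowed for $K_i$ and that $X$ lies in bin $q$. Then $X\leq x_i$, so $i\leq q$. Moreover $Y\leq g_i$ and $Y\leq c'-X<g_q-b\leq g_{q-\beta}$. So Eq.~\eqref{eq:pattern} holds on the Fock space.

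Define $P_{q,n}$ and $\Pi_{I,n}$ by Eq.~\eqref{eq:limitblocks} with $X_n,Y_n$ in place of $X,Y$. They converge strongly by Lem.~\ref{lem:limit}. The same lemma gives invariant contractions converging $*$-strongly to $K_i$. Multiply these on the right by $\sum_{I\ni i}\Pi_{I,n}$ and call the results $L_{i,n}$. The positive part $Z_n$ of $\sum_iL_{i,n}^\dagger L_{i,n}-1$ tends strongly to zero. Let $\mathcal P_n$ be the pinching by the $\Pi_{I,n}$ and the complement of their sum, and let $\nu$ be the number of these projectors. By the pinching inequality,
\begin{align}
S_n:=1+\nu\,\mathcal P_n(Z_n)\geq\sum_iL_{i,n}^\dagger L_{i,n}\,.
\end{align}
The operator $S_n$ commutes with all $\Pi_{I,n}$ and tends strongly to $1$. So $K_{i,n}=L_{i,n}S_n^{-1/2}$ satisfies Eq.~\eqref{eq:pattern} exactly, and $\tr[K_{i,n}\rho^{\otimes n}]\to\langle\Omega|K_i|\Omega\rangle$.

Put $w=\lceil\tau\sqrt n/2\rceil$ and $h_0=\lceil nH(A|B)+\sqrt n\,g_0\rceil$. By Eq.~\eqref{eq:traces} and $b\leq(\beta+1)\tau$, Prop.~\ref{prop:interactive} applies. It gives totals that exceed
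\begin{align}\label{eq:totals}
\Big(nI(A\!:\!R)+\sqrt n\,(c'+2\tau),\ \ \sqrt n\,\beta\tau,\ \ nH(A|B)+\sqrt n\,g_*\Big)
\end{align}
by at most a constant, where $g_*\leq e'+\tau$ is the largest occupied grid point. Since $\beta=0$ or $\beta\tau<b$, these fit into $\mathbf r_n$ for large $n$.

{\it Lower bound, one-way case.} Write the optimal operators as $K_h=Z_h\sqrt{\Lambda_h}$ with contractions $Z_h=Z_h\Pi_h\in\cM_{AB}$. By Lem.~\ref{lem:limit}, choose invariant contractions $Z_{h,n}\to Z_h$ on $A^nB^n$ and $L_{h,n}\to\sqrt{\Lambda_h}$ on $A^n$. After multiplying on the right by $\max\{1,\sum_hL_{h,n}^\dagger L_{h,n}\}^{-1/2}$, we have $\sum_hL_{h,n}^\dagger L_{h,n}\leq1$. Choose $\tau<\eta/2$ so that none of the thresholds below is zero, and set
\begin{align}
K_{h,n}&=Z_{h,n}L_{h,n}\,1\{X_n\leq c'-h+\tau,\ Y_n\leq h+\tau\}\,,\\
\Lambda_{h,n}&=L_{h,n}^\dagger L_{h,n}\,1\{X_n\leq c'-h+\tau\}\,.
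\end{align}
Then $K_{h,n}\to K_h$ strongly. The operators $X_n,Y_n$ commute with $L_{h,n}$. So by Eq.~\eqref{eq:traces}, Prop.~\ref{prop:oneway} applies with levels $\lceil nH(A|B)+\sqrt n(h+\tau)\rceil$, and its totals fit into $\mathbf r_n$ for large $n$.

{\it Continuity.} If $\psi$ is non-degenerate, then $u_X$ and $u_Y$ are linearly independent over the reals. For real $s,t$ there is then a vector $u$, linear in $(s,t)$, such that conjugation by $W(u)$ maps $(X,Y)$ to $(X+s,Y+t)$. This conjugation preserves $\cM_A$ and $\cM_{AB}$. It maps feasible families for $(c,b,e)$ to feasible families for $(c-s-t,b,e-t)$. The square root of the value of a family is the vacuum expectation of a contraction $\sum_hz_hK_h$. Hence $\sqrt{G^\infty}$ changes by at most $2\|W(u)\Omega-\Omega\|\leq2\|u\|$.
\end{proof}

\subsection{Simultaneous minimisation}

Fix $\eps\in(0,1)$. The two costs of~\cite{abjt} for $\psi^{\otimes n}$ are
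\begin{align}
E_n=-H_{\min}^{\eps,P}(A^n|\dot R^n)\qquad\text{and}\qquad C_n=I_{\max}^{\eps,P}(\dot R^n;A^n)\,.
\end{align}
The triangle inequality for $u_X$ and $u_Y$ reads
\begin{align}\label{eq:triangle}
\sqrt{V(A;R)}\leq\sqrt{V(A)}+\sqrt{V(A|B)}\,.
\end{align}

\begin{theorem}\label{thm:simultaneous}
Assume $I(A\!:\!R)>0$, and consider protocols for $\psi^{\otimes n}$ with error $\eps\in(0,1)$.
\begin{enumerate}
\item If Eq.~\eqref{eq:triangle} is an equality, there are one-way protocols that send $C_n+o(\sqrt n)$ classical bits and have net entanglement cost $E_n+o(\sqrt n)$.
\item If Eq.~\eqref{eq:triangle} is strict and $\rho_{AB}$ has full rank, there is $\kappa>0$ such that for large $n$ every protocol has $c_n+b_n\geq C_n+\kappa\sqrt n$, however many ebits it uses.
\item If $\psi$ is non-degenerate, all protocols with $e_n\leq E_n+o(\sqrt n)$ have $(c_n-C_n)/\sqrt n\to\infty$, however much backward communication they use.
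\end{enumerate}
\end{theorem}

A full-rank $\rho_{AB}$ with $|A|\geq2$ has $I(A\!:\!R)>0$. So the first two statements settle the question of~\cite{abjt} to second order for all such sources. The second also shows that entanglement spread, which is harmless for i.i.d.\ sources in first order~\cite{bdhsw,mbdrc}, separates ebits from arbitrary entanglement in second order.

\begin{proof}
We first expand $E_n$ and $C_n$. For projectors $\Pi\leq\Pi'$ in $\cM_{AB}$ and $p=\langle\Omega|\Pi'-\Pi|\Omega\rangle$, we have
\begin{align}\label{eq:increment}
f_\infty(\Pi)+p^2\leq f_\infty(\Pi')\leq\big(\sqrt{f_\infty(\Pi)}+\sqrt p\big)^2\,.
\end{align}
The first bound is Eq.~\eqref{eq:super}, and the second follows from writing $K=K\Pi+K(\Pi'-\Pi)$. Let $Z$ be a non-zero real combination of $X$ and $Y$. Then $\phi_Z(t)=f_\infty(1\{Z\leq t\})$ increases strictly and continuously from $0$ to $1$. Define $t_Z$ by $\phi_Z(t_Z)=1-\eps^2$, and put $t_Z=0$ for $Z=0$. We claim that
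\begin{align}\label{eq:endpoints}
E_n=nH(A|B)+\sqrt n\,t_Y+o(\sqrt n)\,,\qquad C_n=nI(A\!:\!R)+\sqrt n\,t_{X+Y}+o(\sqrt n)\,.
\end{align}
The lower bounds follow from Lems.~\ref{lem:dual} and~\ref{lem:support}. For the upper bounds take $t>t_Z$. Approximate an optimal operator for $\phi_Z(t)$ using Lem.~\ref{lem:limit}, and multiply it on the right by $1\{Y_n\leq t\}$ or $1\{X_n+Y_n\leq t\}$, respectively. Then apply Eq.~\eqref{eq:traces} and Lem.~\ref{lem:dual}.

{\it Statement 1.} Take $h=e=t_Y+\eta$ and $c=t_{X+Y}+2\eta$ with $\eta>0$. If $X=Y=0$, then $\Pi_h=1$. Otherwise $X=\lambda_1Z$ and $Y=\lambda_2Z$ with $\lambda_1,\lambda_2\geq0$ and $Z\neq0$. In that case $t_Y=\lambda_2t_Z$ and $t_{X+Y}=(\lambda_1+\lambda_2)t_Z$, so $\Pi_h\geq1\{Z\leq t\}$ for some $t>t_Z$. In both cases the single level $h$ gives $G^\infty_\to(c,0,e)>1-\eps^2$. Apply Thm.~\ref{thm:second} and let $\eta$ tend to zero slowly with $n$.

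{\it Statement 2.} Here $X+Y\neq0$. Otherwise full rank would give $\rho_{AB}\propto\rho_A^{-1}\otimes\rho_B$, so that $\rho_A$ is maximally mixed and $X=Y=0$. Put $c_*=t_{X+Y}$. There is a real $t$ for which both projectors
\begin{align}
\Theta_1=1\{Y>t,\ X+Y\leq c_*\}\qquad\text{and}\qquad\Theta_2=1\{X>c_*+1-t,\ X+Y\leq c_*\}
\end{align}
are non-zero. If $\psi$ is non-degenerate, every $t$ works. Otherwise $X=-\lambda Y$ with $0<\lambda\neq1$. We then take $t$ very negative if $\lambda<1$ and very positive if $\lambda>1$.

Let $c\in[c_*,c_*+1]$, and take a feasible family for $G^\infty_\lra(c,0,\infty)$. Its value is $|\langle\Omega|K|\Omega\rangle|^2$ for some $K=\sum_hz_hK_h$ with $K_h^\dagger K_h\leq T_h$ and $\sum_h|z_h|^2=1$. We have $K_h\Theta_1=0$ for $h\leq t$, and $K_h\Theta_2=0$ for $h>t$. So $\|K\Theta_1\|^2+\|K\Theta_2\|^2\leq1$. The operator $N=1\{X+Y\leq c\}-K^\dagger K$ therefore belongs to the set
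\begin{align}
\big\{N\in\cM_{AB}:\ 0\leq N\leq1,\ \ \Theta_iN\Theta_i\geq\tfrac12\Theta_i\text{ for $i=1$ or $i=2$}\big\}\,.
\end{align}
This set is weakly compact and does not contain zero. By Lem.~\ref{lem:limit} the vacuum is faithful on $\cM_{AB}$. Hence $\langle\Omega|N|\Omega\rangle$ has a minimum $\gamma>0$ on this set, and $f_\infty(N)\geq\gamma^2$. Eq.~\eqref{eq:super} now gives
\begin{align}
G^\infty_\lra(c,0,\infty)\leq\phi_{X+Y}(c)-\gamma^2\,.
\end{align}
The right-hand side is below $1-\eps^2$ at $c=c_*+2\kappa$ if $\kappa$ is small. Finally, a ladder for $(c,b,e)$ is also a ladder for $(c+b,0,\infty)$. The proof of the upper bound in Thm.~\ref{thm:second} used only the ladders, so it excludes protocols with $c_n+b_n<C_n+\kappa\sqrt n$ for infinitely many $n$.

{\it Statement 3.} Suppose that $c_n\leq nI(A\!:\!R)+c\sqrt n$ along a subsequence. Sum all levels of the ladders from Thm.~\ref{thm:oneshot}, apply Lem.~\ref{lem:support}, and let $\delta\to0$. With Eq.~\eqref{eq:increment} we obtain
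\begin{align}
1-\eps^2\leq f_\infty\big(1\{Y\leq t_Y,\ X+Y\leq c\}\big)\leq1-\eps^2-\Pr[Y\leq t_Y,\ X+Y>c]^2\,.
\end{align}
The probability is positive by non-degeneracy, which is a contradiction.
\end{proof}

\subsection{Feedback}

\begin{theorem}\label{thm:feedback}
Let $\rho_{AB}$ have full rank and be diagonal in a product basis. Suppose that $\rho_{AB}\neq\rho_A\otimes\rho_B$ and that $\rho_A$ is not maximally mixed. Fix $\eps\in(0,1)$ and let ebits be free. Let $C_n^\to$ be the least number of classical bits in a one-way protocol for $\psi^{\otimes n}$ with error $\eps$. Then there are constants $\kappa>0$ and $b_0$ such that, for large $n$, error $\eps$ is achieved with at most $C_n^\to-\kappa\sqrt n$ forward bits and $b_0$ backward bits.
\end{theorem}

\begin{proof}
The fields of diagonal observables on $AB$ commute and form a classical Gaussian family. Let $Z$ collect those that come from observables on $A$. Then $X$ is a non-zero linear function of $Z$. Since $\rho_{AB}$ is not a product, $\log\rho_B-\log\rho_{AB}$ is not an observable on $A$. So $Y$ has positive variance given $Z$, and $\psi$ is non-degenerate.

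Fix $c$, and let $J=[Y,c-X]$, which may be empty. For a measure $\mu$ on $\mathbb R$ of mass at most one, put
\begin{align}
g_\to(\mu)=\EE\Big(\int\Pr[h\in J\,|\,Z]^2\,\mathrm d\mu(h)\Big)^{1/2}\qquad\text{and}\qquad g_\lra(\mu)=\EE\sqrt{\mu(J)}\,.
\end{align}
These measures form a compact metrizable set in the vague topology. The endpoints of $J$ almost surely avoid the atoms of a given $\mu$, and $\Pr[h\in J|Z]$ vanishes as $|h|\to\infty$. By dominated convergence both functions are continuous, so they attain their maxima.

For finitely supported $\mu$, the family $T_h=\mu(\{h\})1\{h\in J\}/\mu(J)$ is feasible, and $\sum_h\sqrt{\mu(\{h\})}\,\EE\sqrt{T_h}=g_\lra(\mu)$. Such measures are dense, so $G^\infty_\lra(c,0,\infty)\geq\max g_\lra^2$.

For a one-way family, compress all operators to the Fock space over the complex span of the diagonal observables applied to $\psi$, intersected with $\fh$. This subspace contains $\Omega$ and reduces $X$ and $Y$. Compression maps $W(O\psi)$ to a multiple of the Weyl operator of the diagonal part of $O$. So $K_h$ and $\Lambda_h$ become random variables $k_h$ and $\lambda_h(Z)$ with $|k_h|^2\leq\lambda_h(Z)1\{h\in J\}$ and $\sum_h\lambda_h\leq1$. Conditioning on $Z$ and using Cauchy--Schwarz gives $\sum_h\sqrt{\mu(\{h\})}\,|\EE k_h|\leq g_\to(\mu)$. Hence $G^\infty_\to(c,0,\infty)\leq\max g_\to^2$.

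We now show that $\max g_\to<\max g_\lra$. Let $\mu$ maximize $g_\to$. The triangle inequality in $L^2(\mu)$, applied given $Z$ to the indicator function of $J$, gives $g_\to(\mu)\leq g_\lra(\mu)$. Suppose that the support of $\mu$ contains two points $h_1<h_2$. On the event $c-X>h_2$, the indicator functions for $Y<h_1$ and for $h_1<Y<h_2$ are non-zero and not proportional. So the inequality is strict. If instead $\mu$ is supported on one point $h_1$, then $g_\lra(\mu)\leq\Pr[h_1\in J]$. The measure with mass $1-t$ at $h_1$ and mass $t$ at $h_1+1$ achieves at least
\begin{align}
\sqrt{1-t}\,\Pr[h_1\in J]+\sqrt t\,\Pr[h_1\notin J,\ h_1+1\in J]\,,
\end{align}
which is larger for small $t$.

Thus $G^\infty_\to(c,0,\infty)<G^\infty_\lra(c,0,\infty)$ for every $c$. Both sides are continuous and non-decreasing, with limits $0$ and $1$. Let $c_*$ be the least $c$ at which the left side equals $1-\eps^2$. For small $\kappa$ we have $G^\infty_\lra(c_*-3\kappa,0,\infty)>1-\eps^2$. By Thm.~\ref{thm:second}, one-way protocols fail at second-order rate $c_*-\kappa$, while interactive ones succeed at $c_*-2\kappa$. The latter have $\beta=0$ in Eq.~\eqref{eq:totals}, so their backward communication is bounded.
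\end{proof}


\section{Outlook}

One-way and interactive merging differ in a single constraint of Def.~\ref{def:ladder}, namely whether Alice alone can choose the level. We do not know whether the term $\sqrt{c+b}$ in the interactive bound is necessary. It comes from balancing the size of the instalments against the number of feedback qubits. We also have no closed form for $G^\infty$ in general, and Thm.~\ref{thm:simultaneous} does not classify all sources that are both degenerate and rank deficient. A natural next case is state redistribution, where Alice's final system remains correlated with the reference.


\appendix

\section{Decoding and routing lemmas}

The operator $D$ in the next proof is the post-selected decoder of Yoshida and Kitaev~\cite{yk}. We turn it into an isometry that leaves the undecoded part of the input intact.

\begin{lemma}\label{lem:decoder}
Let $U:A\to LM$ be a Haar random unitary with $|M|\geq2$, and let $0\leq T\leq1$ act on $AB$. There are isometries $W_U:MB\to MB\oplus L'AB$, with $L'\cong L$, such that for every $\phi\in ABR$,
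\begin{align}
\EE\Big\|(1_L\otimes W_U)U\phi-\Big(U\sqrt{1-T}\,\phi\ \oplus\ \Phi_{LL'}\otimes\sqrt T\,\phi\Big)\Big\|^2\leq3\,\frac{|L|}{|M|}\,\|\tr_AT\|\,\|\phi\|^2\,.
\end{align}
\end{lemma}

\begin{proof}
Let $\Theta=\arcsin\sqrt T$, so that $\Theta^2\leq3T$. Define $D:MB\to L'AB$ by $D=\sqrt{|L|}\sum_j|j\rangle_{L'}\otimes\Theta U^\dagger|j\rangle_L$. Directly from this definition,
\begin{align}\label{eq:D}
D^\dagger(\Phi_{LL'}\otimes\phi)=U\Theta\phi\,,\qquad\langle\Phi_{LL'}|DU=\Theta\,,\qquad D^\dagger D=|L|\tr_L[U\Theta^2U^\dagger]\,.
\end{align}
The map $Z\mapsto\frac{1_L}{|L|}\otimes\tr_LZ$ is a unital channel and a projection of rank $|M|^2$. Its unitary twirl is therefore $Z\mapsto pZ+(1-p)\frac{1_A}{|A|}\tr Z$, with $p=\frac{|M|^2-1}{|A|^2-1}\leq|L|^{-2}$. Hence
\begin{align}
\EE\,U^\dagger(1_L\otimes D^\dagger D)U\leq\Theta^2+\frac{|L|}{|M|}\tr_A\Theta^2\,.
\end{align}
By Eq.~\eqref{eq:D}, $\Phi\otimes\Theta\phi$ is an orthogonal projection of $DU\phi$. Pythagoras' theorem gives
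\begin{align}\label{eq:Derr}
\EE\|DU\phi-\Phi\otimes\Theta\phi\|^2\leq3\,\frac{|L|}{|M|}\,\|\tr_AT\|\,\|\phi\|^2\,.
\end{align}
Now define the isometry $\iota(\phi\oplus\phi')=U\phi\oplus(\Phi\otimes\phi')$ and the anti-Hermitian operators
\begin{align}
S=\begin{pmatrix}0&-D^\dagger\\D&0\end{pmatrix},\qquad S_0=\begin{pmatrix}0&-\Theta\\\Theta&0\end{pmatrix}.
\end{align}
Let $W_U$ be the restriction of $\exp(S)$ to the first summand. The target vector is $\iota\exp(S_0)(\phi\oplus0)$. By Eq.~\eqref{eq:D}, $(S\iota-\iota S_0)(\phi\oplus\phi')=0\oplus(DU\phi-\Phi\otimes\Theta\phi)$. Duhamel's formula thus bounds the squared error by $\int_0^1\|DU\phi_t-\Phi\otimes\Theta\phi_t\|^2\,\mathrm dt$, where $\phi_t=\cos(t\Theta)\phi$. The claim follows from Eq.~\eqref{eq:Derr}.
\end{proof}

In the next lemma $I$ and $J$ range over all finite intervals of integers, with $\Pi_I=0$ unless $I\subseteq[1,m]$. The first step of the proof is the chordal decomposition of positive matrices~\cite{ahmr}, which we include for completeness.

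\begin{lemma}\label{lem:routing}
Let $\Pi_I$ be mutually orthogonal projectors on $AB$, and let $K_1,\dots,K_m$ satisfy Eq.~\eqref{eq:pattern}. Let $\cH=\bigoplus_i\cH_{[i,i]}$, where $\cH_{[i,i]}=AB\oplus AB$ for $1\leq i\leq m$ and $\cH_{[i,i]}=0$ otherwise. There are operators $N_i\geq0$ such that $\cV\phi=\bigoplus_i(K_i\phi\oplus\sqrt{N_i}\phi)$ satisfies $\cV^\dagger\cV=\sum_I\Pi_I$. Moreover, there are subspaces of $\cH$ with orthogonal decompositions $\cH_J=\cH_J^0\oplus\cH_J^+\oplus\cH_J^-$ such that:
\begin{enumerate}
\item the spaces $\cH_J$ of any fixed width are mutually orthogonal;
\item $\cH_J^0=\ran\cV\Pi_J$, and $\ran\cV\Pi_I\perp\cH_J$ unless $J\subseteq I$;
\item $\cH_{[p,q]}=\cH^+_{[p,q-1]}\oplus\cH^-_{[p+1,q]}$ for $p<q$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $N=\sum_I\Pi_I-\sum_iK_i^\dagger K_i$ is positive, and $\Pi_IN\Pi_J=0$ whenever $I$ and $J$ are disjoint. We remove a piece of $N$ for each $i=1,\dots,m$ in turn. Suppose that $N$ already vanishes on the blocks with right endpoint below $i$. Let $S=\sum_p\Pi_{[p,i]}$ and $N_i=NS(SNS)^{-1}SN$, with the inverse taken on the support. The Schur complement $N-N_i$ is positive and vanishes on $S$. If $\Pi_JNS\neq0$, then $J$ meets some $[p,i]$ and has right endpoint at least $i$, so $i\in J$. Thus $N_i$ is supported on $\sum_{J\ni i}\Pi_J$, and $N-N_i$ keeps the zero pattern. At the end the original $N$ equals $\sum_iN_i$, which gives the formula for $\cV^\dagger\cV$. In particular, the spaces $\ran\cV\Pi_I$ are mutually orthogonal.

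We construct the subspaces by induction on the width $d$. The hypothesis is that the $\cH_J$ of width $d$ are mutually orthogonal and that
\begin{align}\label{eq:induct}
\ran\cV\Pi_I\subseteq\bigoplus_{J\subseteq I,\ J\text{ of width }d}\cH_J\qquad\text{for every $I$ of width at least $d$}\,.
\end{align}
For $d=0$ this was just shown. Let $J=[p,q]$ have width $d$, and put $\cH_J^0=\ran\cV\Pi_J\subseteq\cH_J$. Let $\cH_J^-$ be the projection onto $\cH_J$ of the span of all $\ran\cV\Pi_{[p',q]}$ with $p'<p$. It is orthogonal to $\cH_J^0$. Let $\cH_J^+$ be the orthogonal complement of these two spaces in $\cH_J$. Property 3 then defines mutually orthogonal spaces of width $d+1$.

For $p'<p$ and $q'>q$, the only interval of width $d$ contained in both $[p',q]$ and $[p,q']$ is $J$. The ranges of $\cV\Pi_{[p',q]}$ and $\cV\Pi_{[p,q']}$ are orthogonal, so by Eq.~\eqref{eq:induct} their projections onto $\cH_J$ are orthogonal too. Hence $\ran\cV\Pi_{[p,q']}\perp\cH_J^-$.

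Now let $I$ have width above $d$, and take a vector in $\ran\cV\Pi_I$. It has no component in any $\cH_J^0$. At the leftmost $J\subseteq I$ it has no component in $\cH_J^-$, as just shown. At the rightmost $J\subseteq I$ it has no component in $\cH_J^+$, by the definition of $\cH_J^-$. This is Eq.~\eqref{eq:induct} for $d+1$. Finally, by Property 3 every space of width above $d$ is orthogonal to all $\cH_J^0$ of width $d$. Together with Eq.~\eqref{eq:induct} this gives Property 2.
\end{proof}


\section{Limits of permutation-invariant operators}\label{app:limit}

Counting the copies that lie in $\fh$ identifies the symmetric subspace of $(ABR)^{\otimes n}$ with the part of the Fock space that has at most $n$ particles. This identifies $\psi^{\otimes n}$ with $\Omega$. An operator is \emph{invariant} if it commutes with all permutations of the copies. Such an operator preserves the symmetric subspace. We let it act on the Fock space through this restriction, extended by zero.

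We use the universal states of~\cite{hayashi,ckr}. Let $\omega$ be the maximally mixed state on the symmetric subspace, whose dimension $D_n$ is polynomial in $n$, and let $\omega_S$ be its marginal on $S^n$. Every symmetric unit vector $\phi$ satisfies $\phi_S\leq D_n\omega_S$. Since $|BR|\geq|A|$, every invariant state $\sigma$ on $A^n$ has a symmetric purification, so $\sigma\leq D_n\omega_A$. The state $\omega_S$ commutes with all $U^{\otimes n}$ on $S^n$. By Schur--Weyl duality it then commutes with all invariant operators on $S^n$. Define
\begin{align}
X_n=\frac{-\log\omega_A-nH(A)}{\sqrt n}\,,\qquad Y_n=\frac{\log\omega_B-\log\omega_{AB}-nH(A|B)}{\sqrt n}\,.
\end{align}
We set $Y_n=+\infty$ on the kernel of $\omega_{AB}$, which is orthogonal to the symmetric subspace. These operators commute with each other and with the invariant operators on $A^n$. Since $\tr\omega_A=1$, $\tr_{A^n}[\omega_{AB}\omega_B^{-1}]=1$ and $I(A\!:\!R)=H(A)+H(A|B)$, we have
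\begin{equation}\label{eq:traces}
\begin{gathered}
\tr_{A^n}1\{X_n\leq t\}\leq2^{nH(A)+\sqrt nt}\,,\qquad\tr_{A^n}1\{Y_n\leq t\}\leq2^{nH(A|B)+\sqrt nt}\,,\\
\tr_{A^n}\big[\omega_A^{-1}1\{X_n+Y_n\leq t\}\big]\leq2^{nI(A:R)+\sqrt nt}\,.
\end{gathered}
\end{equation}

We need two results of Araki~\cite{araki} on a real subspace $\mathfrak k\subseteq\fh$. First, the commutant of $W(\mathfrak k)$ is generated by $W(\mathfrak k')$, where $\mathfrak k'=\{v:\operatorname{Im}\langle u|v\rangle=0\text{ for all }u\in\mathfrak k\}$. Second, $\Omega$ is cyclic for $W(\mathfrak k)$ if $\mathfrak k+\mathrm i\mathfrak k=\fh$.

\begin{lemma}\label{lem:limit}
Let $S$ consist of one or two of the systems $A,B,R$.
\begin{enumerate}
\item The commutant of $\cM_{S^c}$ is $\cM_S$. If $\rho_{S^c}>0$, then $\Omega$ is cyclic for $\cM_S$, and hence its state is faithful on $\cM_{S^c}$.
\item Every contraction in $\cM_S$ is a $*$-strong limit of invariant contractions on $S^n$. Every weak limit point of invariant contractions on $S^n$ lies in $\cM_S$.
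\item $g(X_n,Y_n)\to g(X,Y)$ strongly for every bounded Borel function $g$ whose discontinuities have spectral measure zero for $(X,Y)$. This includes indicator functions of rectangles with non-zero endpoints.
\end{enumerate}
\end{lemma}

\begin{proof}
{\it Statement 1.} Let $\rho_{S^c}>0$, and let $\Pi$ project onto the support of $\rho_S$. Every $v\in\fh$ has the form $Z\psi$ with $Z=Z\Pi$ acting on $S$. So $\fh_S+\mathrm i\fh_S=\fh$, and $\Omega$ is cyclic. Moreover, $v\in\fh_{S^c}'$ exactly when $\tr_S[Z|\psi\rangle\langle\psi|]$ is Hermitian, that is, when $\Pi Z\Pi$ is Hermitian. In that case $v=(Z+Z^\dagger-\Pi Z\Pi)\psi\in\fh_S$. Thus $\fh_{S^c}'=\fh_S$, and hence also $\fh_S'=\fh_{S^c}$. One side of every bipartition is a single system with invertible marginal, so the claim on commutants holds for all $S$.

{\it Statement 2.} Let $O$ be Hermitian with $u=O\psi\in\fh$. On the symmetric subspace, $O_n=n^{-1/2}\sum_{i=1}^nO^{(i)}$ acts as
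\begin{align}
\hat a^\dagger(u)\sqrt{1-\hat N/n}+\sqrt{1-\hat N/n}\;\hat a(u)+n^{-1/2}\,\hat O\,.
\end{align}
Here $\hat N$ is the number operator, and $\hat O$ is the second quantization of the compression of $O$ to $\fh$. So $O_n\to\varphi(u)$ on vectors with finitely many particles. These form a core, and therefore $\exp(\mathrm iO_n)\to W(u)$ $*$-strongly.

Consequently, every linear combination $Z$ of elements of $W(\fh_S)$ is the $*$-strong limit of a bounded invariant sequence $Z_n$ on $S^n$. If $\|Z\|\leq1$, we may replace $Z_n$ by the contraction $Z_n\max\{1,Z_n^\dagger Z_n\}^{-1/2}$. Kaplansky's density theorem and a diagonal argument extend this to all contractions in $\cM_S$. A weak limit point of invariant contractions on $S^n$ commutes with $W(\fh_{S^c})$, so it lies in $\cM_S$ by Statement 1.

{\it Statement 3.} For $S\in\{A,B,AB\}$ let $O=-\log\rho_S-H(S)$ and $Z_n=(-\log\omega_S-nH(S))/\sqrt n$. The operators $Z_n$ and $O_n$ commute. In the state $\psi^{\otimes n}$, the difference $Z_n-O_n$ is at most $(\log D_n)/\sqrt n$, because $\rho_S^{\otimes n}\leq D_n\omega_S$. It is below $-\eta$ with probability at most $2^{-\eta\sqrt n}$, because $\tr\omega_S=1$. Hence $\exp(\mathrm itZ_n)\Omega\to W(tO\psi)\Omega$.

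Now $Z_n$ commutes with the invariant operators on $S^n$ and on $(S^c)^n$, and $W(tO\psi)$ commutes with $\cM_S$ and $\cM_{S^c}$. The vacuum is cyclic for at least one of these algebras. By Statement 2 the convergence thus extends from $\Omega$ to all vectors. It follows that $\exp(\mathrm i(sX_n+tY_n))\to\exp(\mathrm i(sX+tY))$ strongly. L\'evy's continuity theorem, applied in each vector state, gives weak convergence for $g$ and $|g|^2$, and so strong convergence for $g$. Finally, each of $X$ and $Y$ is either zero or has no eigenvalues, which covers the rectangles.
\end{proof}

\begin{lemma}\label{lem:support}
Let $K_n$ be contractions on $A^nB^n$ whose permutation averages converge weakly to $K$ along a subsequence. Put $T_n=K_n^\dagger K_n$ and let $t_n\to t$. Along this subsequence:
\begin{enumerate}
\item if $\tr_{A^n}T_n\leq2^{nH(A|B)+\sqrt nt_n}$, then $K=K1\{Y\leq t\}$;
\item if $T_n\leq\Lambda_n\otimes1$ with $\tr\Lambda_n\leq2^{nH(A)+\sqrt nt_n}$, then $K=K1\{X\leq t\}$;
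\item if $\tr_{A^n}[\sigma_n^{-1}T_n]\leq2^{nI(A:R)+\sqrt nt_n}$ for states $\sigma_n>0$, then $K=K1\{X+Y\leq t\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypotheses are convex in $(K_n,\Lambda_n,\sigma_n)$, the third by Eq.~\eqref{eq:flip}. So we may assume that these operators are invariant. Let $g:\mathbb R\cup\{\infty\}\to[0,1]$ be continuous and vanish on $(-\infty,t+\eta]$, where $\eta>0$. In the first case, every symmetric unit vector $\phi$ satisfies
\begin{align}
\|K_ng(Y_n)\phi\|^2&\leq D_n\tr[T_n\,g(Y_n)^2\omega_{AB}]\notag\\
&\leq D_n2^{-nH(A|B)-\sqrt n(t+\eta)}\tr[T_n\omega_B]\leq D_n2^{\sqrt n(t_n-t-\eta)}\,.
\end{align}
This tends to zero, and $g(Y_n)\to g(Y)$ strongly. So $Kg(Y)=0$ for all such $g$ and $\eta$, which proves the first claim. The second follows in the same way from
\begin{align}
\|K_ng(X_n)\phi\|^2\leq D_n\tr[\Lambda_n\,g(X_n)^2\omega_A]\leq D_n2^{\sqrt n(t_n-t-\eta)}\,.
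\end{align}
For the third, use $g(X_n+Y_n)^2\omega_{AB}\leq2^{-nI(A:R)-\sqrt n(t+\eta)}\,\omega_A^{-1}\otimes\omega_B$ and $\omega_A^{-1}\leq D_n\sigma_n^{-1}$. This gives the same bound with $D_n^2$ in place of $D_n$.
\end{proof}


\begin{thebibliography}{99}

\bibitem{how} M.~Horodecki, J.~Oppenheim, and A.~Winter, \emph{Quantum state merging and negative information}, Commun. Math. Phys. \textbf{269}, 107 (2007).

\bibitem{abjt} A.~Anshu, M.~Berta, R.~Jain, and M.~Tomamichel, \emph{Partially smoothed information measures}, arXiv:1807.05630 (2018).

\bibitem{hw} P.~Hayden and A.~Winter, \emph{Communication cost of entanglement transformations}, Phys. Rev. A \textbf{67}, 012326 (2003).

\bibitem{bdhsw} C.~H. Bennett, I.~Devetak, A.~W. Harrow, P.~W. Shor, and A.~Winter, \emph{The quantum reverse Shannon theorem and resource tradeoffs for simulating quantum channels}, IEEE Trans. Inf. Theory \textbf{60}, 2926 (2014).

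\bibitem{ch} M.~Coudron and A.~W. Harrow, \emph{Universality of EPR pairs in entanglement-assisted communication complexity, and the communication cost of state conversion}, arXiv:1902.07699 (2019).

\bibitem{bcr} M.~Berta, M.~Christandl, and R.~Renner, \emph{The quantum reverse Shannon theorem based on one-shot information theory}, Commun. Math. Phys. \textbf{306}, 579 (2011).

\bibitem{berta} M.~Berta, \emph{Single-shot quantum state merging}, arXiv:0912.4495 (2009).

\bibitem{dbwr} F.~Dupuis, M.~Berta, J.~Wullschleger, and R.~Renner, \emph{One-shot decoupling}, Commun. Math. Phys. \textbf{328}, 251 (2014).

\bibitem{adj} A.~Anshu, V.~K. Devabathini, and R.~Jain, \emph{Quantum communication using coherent rejection sampling}, Phys. Rev. Lett. \textbf{119}, 120506 (2017).

\bibitem{adhw} A.~Abeyesinghe, I.~Devetak, P.~Hayden, and A.~Winter, \emph{The mother of all protocols: restructuring quantum information's family tree}, Proc. R. Soc. A \textbf{465}, 2537 (2009).

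\bibitem{dh} N.~Datta and M.-H. Hsieh, \emph{The apex of the family tree of protocols: optimal rates and resource inequalities}, New J. Phys. \textbf{13}, 093042 (2011).

\bibitem{mbdrc} C.~Majenz, M.~Berta, F.~Dupuis, R.~Renner, and M.~Christandl, \emph{Catalytic decoupling of quantum information}, arXiv:1605.00514 (2016).

\bibitem{fg} O.~Farber and G.~Gour, \emph{Classical communication helps single-shot quantum compression}, arXiv:2610.14785 (2026).

\bibitem{ym} H.~Yamasaki and M.~Murao, \emph{Spread quantum information in one-shot quantum state merging}, arXiv:1903.03619 (2019).

\bibitem{gbt} I.~George, M.~Berta, and M.~Tomamichel, \emph{R\'enyi quantum conditional mutual information}, arXiv:2612.34883 (2026).

\bibitem{br} M.~Braverman and A.~Rao, \emph{Information equals amortized communication}, Proc. IEEE FOCS (2011).

\bibitem{tvw} H.~Tyagi, P.~Viswanath, and S.~Watanabe, \emph{Interactive communication for data exchange}, arXiv:1601.03617 (2016).

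\bibitem{gvv} D.~Goderis, A.~Verbeure, and P.~Vets, \emph{Non-commutative central limits}, Probab. Theory Relat. Fields \textbf{82}, 527 (1989).

\bibitem{kg} J.~Kahn and M.~Gu\c{t}\u{a}, \emph{Local asymptotic normality for finite dimensional quantum systems}, Commun. Math. Phys. \textbf{289}, 597 (2009).

\bibitem{ar} D.~Abdelhadi and J.~M. Renes, \emph{On the second-order asymptotics of the partially smoothed conditional min-entropy \& application to quantum compression}, arXiv:1905.08268 (2019).

\bibitem{bct} M.~Berta, H.-C. Cheng, and M.~Tomamichel, \emph{Second-order expansion of privacy amplification under $f$-divergence criteria}, arXiv:2609.11794 (2026).

\bibitem{bcy} M.~Berta, H.-C. Cheng, and Y.~Yao, \emph{Tight any-shot quantum decoupling}, arXiv:2602.17430 (2026).

\bibitem{bcrt} M.~Berta, H.-C. Cheng, R.~Rubboli, and M.~Tomamichel, \emph{Strong converse exponent of quantum state merging}, arXiv:2608.27202 (2026).

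\bibitem{yk} B.~Yoshida and A.~Kitaev, \emph{Efficient decoding for the Hayden--Preskill protocol}, arXiv:1710.03363 (2017).

\bibitem{ahmr} J.~Agler, J.~W. Helton, S.~McCullough, and L.~Rodman, \emph{Positive semidefinite matrices with a given sparsity pattern}, Linear Algebra Appl. \textbf{107}, 101 (1988).

\bibitem{hayashi} M.~Hayashi, \emph{Universal coding for classical-quantum channel}, Commun. Math. Phys. \textbf{289}, 1087 (2009).

\bibitem{ckr} M.~Christandl, R.~K\"onig, and R.~Renner, \emph{Postselection technique for quantum channels with applications to quantum cryptography}, Phys. Rev. Lett. \textbf{102}, 020504 (2009).

\bibitem{araki} H.~Araki, \emph{A lattice of von Neumann algebras associated with the quantum theory of a free Bose field}, J. Math. Phys. \textbf{4}, 1343 (1963).

\end{thebibliography}

\end{document}
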